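\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\hP}{\widehat P}
\newcommand{\hQ}{\widehat Q}
\DeclareMathOperator{\diag}{diag}

\title{Low-Rank + Diagonal Decomposition:\\
A Short Proof of a Corrected Contraction Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A low-rank plus diagonal (LRPD) decomposition can be computed by alternating a
spectral truncation with a diagonal update. Yeon and Anitescu~\cite{YA} state that
this iteration is a local contraction in the maximum norm unless the projector $P$
onto the low-rank range is a coordinate projector. A $2\times2$ example shows that
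this is false, and also refutes their claim that the diagonal error is monotone.
We prove all the remaining assertions of their two convergence theorems, and
correct the false ones, using one algebraic identity in place of the calculus of
matrix functions. Local contraction holds in the maximum norm exactly when
$\max_iP_{ii}<1/2$, and in some norm exactly when the entrywise square of $I-P$ is
nonsingular. The same identity gives an explicit region of monotone linear
convergence.
\end{abstract}

\section{Introduction}
In this note we study the convergence of an alternating method for low-rank plus
diagonal (LRPD) decomposition. The model, familiar from factor analysis and
covariance estimation~\cite{AR,SCPW}, is $A=D^*+L^*\in\R^{n\times n}$, with $D^*$
diagonal and $L^*$ symmetric of rank $k\ge1$. The method, called Alt by Yeon and
Anitescu~\cite{YA}, is
\begin{equation}\label{eq:alt}
  L_{t+1}=T_k(A-D_t),\qquad D_{t+1}=\diag(A-L_{t+1}),
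\end{equation}
where $T_k$ retains the $k$ leading eigenpairs and $\diag$ sets the off-diagonal
entries to zero. Throughout, $P$ is the orthogonal projector onto the range of
$L^*$, $\delta$ is the least modulus of a nonzero eigenvalue of $L^*$, and
\[
  Q=I-P,\qquad \mu=\max_iP_{ii},\qquad \Delta_t=D^*-D_t .
\]

The iteration has a long history. It is the principal axis method of factor
analysis and, up to initialization, the HeteroPCA algorithm; see Li and
Shkolnik~\cite{LS}. Zhang, Cai, and Wu~\cite{ZCW} proved geometric error decay for
HeteroPCA when $\mu\|L^*\|_2/\delta$ is below a small constant. Ciccone, Ferrante,
and Zorzi~\cite{CFZ} proved descent of the objective for a variant with
$D\succeq0$. The first-order expansion of $T_k$ is known~\cite{LM,VCR}, and Vu,
Chunikhina, and Raich~\cite{VCR2} found the asymptotic rate of the analogous
iteration for matrix completion. The two conditions that appear below are also
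familiar. Nonsingularity of the entrywise square $Q\circ Q$ is a classical
criterion for local identifiability~\cite{AR,Sh}, and $\mu<1/2$ is the recovery
condition of Saunderson et al.~\cite[Theorem~4.2]{SCPW} for minimum trace factor
analysis.

We take the gap-free local contraction theorem \cite[Theorem~2.4]{YA} as the main
result of Yeon and Anitescu. For $A$ with distinct eigenvalues, it linearizes
\eqref{eq:alt} at the fixed point $(D^*,L^*)$, reduces the spectral radius of the
Jacobian to that of its diagonal part $\J_D$, and evaluates $\J_D$ when $P$ is a
coordinate projector. Its companion \cite[Theorem~2.2]{YA} asserts descent of the
least squares objective. In addition, the two theorems claim, respectively:
\begin{itemize}
\item[(A)] $\|\J_D\|_{\infty\to\infty}\le1$ always. Unless $P$ is a coordinate
projector, the inequality is strict and $D_t\mapsto D_{t+1}$ is a strict local
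contraction.
\item[(B)] If $L^*\succeq0$, $D_0=0$, and $\|D^*\|_2<\delta/2$, then
$\|\Delta_t\|_2\le\|\Delta_{t-1}\|_2$ for all $t\ge1$.
\end{itemize}
\emph{Both (A) and (B) are false, so neither theorem can be proved as stated.}
We prove their other assertions in full, without assuming distinct eigenvalues.
We replace (A) by necessary and sufficient conditions. We prove (B), with a linear
rate, when $\mu\le1/20$, and on a smaller explicit ball for every $\mu<1/2$. The
randomized variant in \cite[Section~3]{YA} is not considered.

Section~2 gives the identity on which everything rests, the counterexample, and
the corrected theorems, numbered as in~\cite{YA}. The main result,
Theorem~\ref{thm:local}, needs only Proposition~\ref{prop:id} and the two
displays \eqref{eq:step} and \eqref{eq:row}. Section~3 compares the argument with
earlier ones.

\section{Alternating low-rank plus diagonal (LRPD) decomposition}

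We begin with an exact formula for the part of a matrix that truncation discards.
We then test it on a small example and deduce the two convergence theorems.

``Leading'' will mean largest in modulus, so that $T_k(L^*)=L^*$ even when $L^*$
is indefinite. Algorithm~2.1 of~\cite{YA} instead keeps the positive parts of the
$k$ largest eigenvalues. By Weyl's inequality the two rules agree on $L^*+E$ when
$L^*\succeq0$ and $\|E\|_2<\delta/2$, so for $L^*\succeq0$ all results and
examples below apply to both. We use the textbook fact \cite[Section~2.5]{GVL}
that orthogonal projectors $P,\hP$ of equal rank satisfy
\begin{equation}\label{eq:dist}
  \|P-\hP\|_2=\|P(I-\hP)\|_2=\|(I-P)\hP\|_2 .
\end{equation}

\begin{proposition}[Exact formula for the discarded part]\label{prop:id}
Let $R=L^*+E$, with $E$ symmetric and $\varepsilon=\|E\|_2<\delta/2$. Let $\hP$
be the orthogonal projector onto the $k$ leading eigenvectors of $R$, and put
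\[
  \hQ=I-\hP,\qquad N=R-T_k(R),\qquad S=\hQ-Q=P-\hP .
\]
Then $\|N\|_2\le\varepsilon$, $\|S\|_2\le2\varepsilon/\delta$, and
\begin{equation}\label{eq:id}
  N=QEQ+W,\qquad\text{where}\quad W=QES+SN .
\end{equation}
In particular, $\|W\|_2\le4\varepsilon^2/\delta$.
\end{proposition}

\begin{proof}
By Weyl's inequality, adding $E$ moves each ordered eigenvalue by at most
$\varepsilon$. So $R$ has $n-k$ eigenvalues in $[-\varepsilon,\varepsilon]$ and
$k$ of modulus at least $\delta-\varepsilon>\varepsilon$. Hence $\hP$ is well
defined, $N=R\hQ=\hQ N$, and $\|N\|_2\le\varepsilon$. Since $QR=QE$,
\[
  N=(Q+S)N=QE\hQ+SN=QEQ+QES+SN .
\]
Finally, $L^*\hQ=N-E\hQ$ has norm at most $2\varepsilon$. Multiplying on the left
by the pseudoinverse of $L^*$, which has norm $1/\delta$, and using
\eqref{eq:dist}, we get $\|S\|_2=\|P\hQ\|_2\le2\varepsilon/\delta$.
\end{proof}

Identify a diagonal matrix with the vector of its diagonal entries. Its spectral
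and Frobenius norms are then the maximum and Euclidean norms of that vector. Put
$\Lambda(E)=E-QEQ=PE+EP-PEP$. For diagonal $X$ we have
$(QXQ)_{ii}=\sum_jQ_{ij}^2X_{jj}$, so $X\mapsto\diag\Lambda(X)$ has the matrix
\[
  \J_D=I-Q\circ Q .
\]
Since $A-D_t=L^*+\Delta_t$, Proposition~\ref{prop:id} with $E=\Delta_t$ describes
one step of \eqref{eq:alt} whenever $\|\Delta_t\|_2<\delta/2$:
\begin{equation}\label{eq:step}
  L_{t+1}-L^*=\Lambda(\Delta_t)-W,\qquad
  \Delta_{t+1}=\diag(L_{t+1}-L^*)=\J_D\Delta_t-\diag W .
\end{equation}
Since $\sum_jQ_{ij}^2=Q_{ii}=1-P_{ii}$, the absolute row sums of $\J_D$ are
\begin{equation}\label{eq:row}
  \sum_j|(\J_D)_{ij}|=(1-Q_{ii}^2)+(Q_{ii}-Q_{ii}^2)=h(P_{ii}),
\end{equation}
where $h(p)=p(3-2p)=1-(1-p)(1-2p)$.

\begin{rmk}[Counterexample to (A) and (B)]\label{rmk:counter}
Take $n=2$, $k=1$, and
\[
  L^*=P=\frac14\begin{pmatrix}3&\sqrt3\\ \sqrt3&1\end{pmatrix},
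  \qquad\text{so that}\qquad \delta=1,\quad
  \J_D=\frac1{16}\begin{pmatrix}15&-3\\-3&7\end{pmatrix}.
\]
For every $D^*$, the matrix $A$ has distinct eigenvalues, since it is $2\times2$
and not diagonal. Although $P$ is not a coordinate projector,
$\|\J_D\|_{\infty\to\infty}=9/8$. This refutes (A). No other norm helps: the
rank-one matrices $L$ with the same off-diagonal entries as $A$ form a curve
through $L^*$, and each pair $(A-L,L)$ is a fixed point.

Now let $D_0=0$ and let $D^*$ have diagonal $(0,\tau)$, with $\tau>0$ small.
By \eqref{eq:step}, up to $O(\tau^2)$,
\[
  \Delta_1=\frac{\tau}{16}(-3,7),\qquad
  \Delta_2=\frac{\tau}{128}(-33,29),\qquad
  \Delta_3=\frac{\tau}{1024}(-291,151).
\]
As $33/128=264/1024$, we have $\|\Delta_3\|_2>\|\Delta_2\|_2$ for all small
$\tau$. This refutes (B), even for $D^*\succeq0$.

In~\cite{YA}, the argument for (A) has $1-Q_{ii}$ in place of $1-Q_{ii}^2$ in the
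display after (2.12). The argument for (B) applies a Davis--Kahan bound for
projectors to $L_t$ and $L^*$, which need not be projectors.
\end{rmk}

Thus a small $D^*$ does not by itself make the diagonal error monotone. It does
once the coherence $\mu$ is below $1/2$.

\begin{theorem}[Monotone decrease of Alt, corrected]\label{thm:mono}
The objective $F(D,L)=\|A-D-L\|_F^2$ always satisfies
\[
  F(D_t,L_t)\ge F(D_t,L_{t+1})\ge F(D_{t+1},L_{t+1})\qquad(t\ge1).
\]
Put $\varepsilon_0=\|\Delta_0\|_2$, which is $\|D^*\|_2$ when $D_0=0$, and suppose
that either
\begin{enumerate}
\item[(a)] $\mu<1/2$ and $\varepsilon_0<(1-\mu)(1-2\mu)\,\delta/2$, or
\item[(b)] $\mu\le1/20$ and $\varepsilon_0<\delta/2$.
\end{enumerate}
Then for all $t\ge0$,
\[
  \|\Delta_{t+1}\|_2\le r\|\Delta_t\|_2,\qquad\text{where}\quad
  r=h(\mu)+\bigl(\sqrt\mu+\sqrt{1-\mu}\bigr)\frac{\sqrt2\,\varepsilon_0}{\delta}<1 .
\]
\end{theorem}

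With $\delta/4$ in place of $\delta/2$ in (a), linear convergence is immediate
from \eqref{eq:step}, \eqref{eq:row}, and $\|W\|_2\le4\varepsilon^2/\delta$. To
reach the radius $\delta/2$ of (B), we sharpen the bound on $S$. The following is
a form of the $\sin2\Theta$ theorem of Davis and Kahan~\cite{DK}, and its proof
uses their reflection idea.

\begin{theorem}[Davis--Kahan]\label{thm:dk}
In Proposition~\ref{prop:id}, $\|S\|_2\le\sqrt2\,\varepsilon/\delta$.
\end{theorem}

\begin{proof}
The matrix $K=\hP-\frac12I$ has norm $\frac12$ and commutes with $L^*+E$. Since
$QL^*=0$, this gives $Q\hP L^*=Q(EK-KE)$, and so
$\|Q\hP P\|_2\le\varepsilon/\delta$. Let $s=\|S\|_2$. By \eqref{eq:dist}, $s^2$
is an eigenvalue of $B=Q\hP Q$, and $B-B^2=(Q\hP P)(Q\hP P)^\top$. Hence
\[
  s^2(1-s^2)\le\varepsilon^2/\delta^2<1/4 .
\]
The same holds with $\tau E$ in place of $E$, for $0\le\tau\le1$. The leading
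eigenvalues stay separated from the others along this path, so $s$ is continuous
in $\tau$. It starts at $0$, and $s^2$ never equals $1/2$. Thus $1-s^2>1/2$, and
the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Each half-step minimizes $F$ in one variable. This is clear for $D$. For $L$, use
the Hoffman--Wielandt inequality
$\|R-L\|_F^2\ge\sum_i(\lambda_i(R)-\lambda_i(L))^2$ for the ordered eigenvalues
of symmetric matrices \cite[Section~6.3]{HJ}. It shows that $T_k(R)$ is a nearest
symmetric matrix of rank at most $k$, and that the positive-part rule gives a
nearest positive semidefinite one. This proves descent.

Suppose inductively that $\varepsilon=\|\Delta_t\|_2\le\varepsilon_0$. Since
$\hP N=0$, we have $SN=PN$, and so $W=Q(\Delta_tS)+P(SN)$. The $i$th rows of $P$
and $Q$ have lengths $\sqrt{P_{ii}}$ and $\sqrt{1-P_{ii}}$. Therefore
\[
  |W_{ii}|\le\bigl(\sqrt{P_{ii}}+\sqrt{1-P_{ii}}\bigr)\,\|S\|_2\,\varepsilon .
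\]
Both $h(p)$ and $\sqrt p+\sqrt{1-p}$ increase on $[0,\frac12]$. Hence
\eqref{eq:step}, \eqref{eq:row}, and Theorem~\ref{thm:dk} give
$\|\Delta_{t+1}\|_2\le r\varepsilon$. In case (a),
$r\le h(\mu)+2\varepsilon_0/\delta<1$. In case (b), $h(\mu)\le0.145$ and
$\sqrt\mu+\sqrt{1-\mu}<1.2$, so $r<0.145+1.2/\sqrt2<1$. This closes the induction.
\end{proof}

\begin{rmk}[Sharpness]
Let $1/4<\mu<1/2$ and $1-2\mu<\varepsilon<1/2$. In $\R^4$ put $x=(1,0,0,0)^\top$,
$y=(0,1,1,1)^\top/\sqrt3$, and $u=\sqrt\mu\,x+\sqrt{1-\mu}\,y$. Then
$L^*=uu^\top$ has coherence $\mu$ and $\delta=1$. Let $D_0=0$ and let $D^*$ have
diagonal $\varepsilon(1,-1,-1,-1)$. The plane spanned by $x,y$ is invariant under
$A$, and $A=-\varepsilon I$ on its orthogonal complement. On the plane, $A$ is not
diagonal in the basis $x,y$, and it has trace $1$ and determinant
$\varepsilon(1-2\mu-\varepsilon)<0$. So $T_1$ discards an eigenvalue $\nu<0$
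there, whose unit eigenvector $v$ has $v_1\ne0$. From
$\Delta_1=\Delta_0-\diag N$ we obtain
\[
  (\Delta_1)_{11}=\varepsilon-\nu v_1^2>\varepsilon=\|\Delta_0\|_2 .
\]
For these $\mu$, the radius in (a) is therefore optimal within a factor of $4$.
Also, the constant $1/20$ in (b) cannot be raised above $1/4$. We do not determine
its best value.
\end{rmk}

Theorem~\ref{thm:mono} involves $\delta$ because it specifies a region of
convergence. Whether the iteration contracts near $D^*$ depends on $P$ alone. We
say that it \emph{contracts locally} in a norm $\|\cdot\|$ if there is $r<1$ such
that $\|\Delta_{t+1}\|\le r\|\Delta_t\|$ for all sufficiently small $\Delta_t$.

\begin{theorem}[Gap-free local contraction, corrected]\label{thm:local}
Let $A=D^*+L^*$, with $D^*$ diagonal and $L^*$ symmetric of rank $k\ge1$.
\begin{enumerate}
\item The pair $(D^*,L^*)$ is a fixed point of \eqref{eq:alt}. The errors
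$e_D^t=D_t-D^*$ and $e_L^t=L_t-L^*$ satisfy
\[
  \begin{bmatrix}e_D^{t+1}\\ e_L^{t+1}\end{bmatrix}
  =\J\begin{bmatrix}e_D^{t}\\ e_L^{t}\end{bmatrix}+O\bigl(\|e_D^t\|_2^2\bigr),
  \qquad
  \J=\begin{bmatrix}\J_D&0\\-\Lambda&0\end{bmatrix}.
\]
\item We have $\|\J_D\|_{\infty\to\infty}=\max_iP_{ii}(3-2P_{ii})\le9/8$. This
norm is at most $1$ if and only if no $P_{ii}$ lies in $(\frac12,1)$, and less
than $1$ if and only if $\mu<\frac12$. If $P$ is a coordinate projector, then
$\J_D=P$ and the norm is $1$.
\item We have $0\preceq\J_D\preceq I$, and the spectral radii satisfy
\[
  \rho(\J)=\rho(\J_D)=\|\J_D\|_{2\to2}=1-\lambda_{\min}(Q\circ Q).
\]
Moreover, $\|\J_D\|_{\infty\to\infty}<1$ implies $\rho(\J)<1$.
\item The iteration contracts locally in the maximum norm if and only if
$\mu<\frac12$. It contracts locally in the Frobenius norm if $Q\circ Q$ is
nonsingular, and in no norm otherwise.
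\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Fixed point and expansion.} Both are \eqref{eq:step}, since
$e_D^t=-\Delta_t$ and $\|W\|_2\le4\|\Delta_t\|_2^2/\delta$.

\emph{Maximum norm.} The formula is \eqref{eq:row}. The function $h$ has maximum
$h(\frac34)=\frac98$, and the two criteria follow from $1-h(p)=(1-p)(1-2p)$. For a
coordinate projector, $Q\circ Q=Q$.

\emph{Spectral radius.} If $X$ is the diagonal matrix with diagonal $x$, then
\[
  0\le x^\top(Q\circ Q)x=\|QXQ\|_F^2\le\|X\|_F^2=x^\top x .
\]
So the symmetric matrix $\J_D$ lies between $0$ and $I$, and its largest
eigenvalue is $1-\lambda_{\min}(Q\circ Q)$. Block triangularity gives
$\rho(\J)=\rho(\J_D)$, and this is at most every induced norm of $\J_D$.

\emph{Contraction.} By part~1, the iteration contracts locally in a given norm if
the induced norm of $\J_D$ is less than $1$. The converse follows by taking
$\Delta_t=\tau X$ and letting $\tau\to0$. Now apply parts~2 and~3.
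\end{proof}

\begin{rmk}
Part~4 is unchanged if contraction means having a Lipschitz constant below $1$
near $D^*$. Indeed, $\hQ=\frac1{2\pi i}\oint_{|z|=\delta/2}(zI-R)^{-1}\,dz$ is
smooth in $E$, so the map $D_t\mapsto D_{t+1}$ is $C^1$ near $D^*$ and the mean
value inequality applies. Part~3 shows what survives of the first half of (A): the
linearized map is always nonexpansive in the Euclidean norm.
\end{rmk}

\section{Comparison with earlier proofs}

The analytic content of Theorem~\ref{thm:local} is the expansion
$T_k(L^*+E)=L^*+E-QEQ+O(\|E\|_2^2)$. Yeon and Anitescu obtain its linear term by
replacing $T_k$ with a smooth matrix function, applying the
Daleckii--Kre\u{\i}n formula, and evaluating divided differences block by block.
A second route treats $T_k$ as the nearest-point projection onto the manifold of
rank-$k$ matrices and invokes the differentiability of such
projections~\cite{LM}. A third expands the solutions of Stewart's quadratic
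equations for the perturbed singular subspaces \cite[Corollary~2]{VCR}.

Proposition~\ref{prop:id} replaces each of these with the substitution
$\hQ=Q+S$, made twice. It differentiates nothing, uses only Weyl's inequality and
\eqref{eq:dist}, and gives the remainder exactly, which is why it also yields
Theorem~\ref{thm:mono}. The general device of exposing a quadratic error by
factoring out a difference of projectors is not new. For instance, Wei, Cai, Chan,
and Leung~\cite{WCCL} use it to bound the distance from a rank-$k$ matrix to the
tangent space at a nearby one.

\end{document}
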